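# The minimax regret of fair online allocation with paid data sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation under a long-term fairness penalty when the protected attributes are hidden and information about them is bought from one of $K$ sources. For an $L$-Lipschitz penalty in dimension $d$, Molina, Gast, Loiseau and Perchet (2023) proved a regret of order $(1+L)\sqrt{KT\log K}+L\sqrt{dT}$, which is tight in the horizon $T$. We determine the minimax regret up to a universal constant. For a penalty that is smallest at zero, it is $\min\{T,\sqrt{(1+L)KT}+L\sqrt T\}$, and an efficient algorithm attains it for every dimension and all prices. We then show that the term $L\sqrt T$ can be beaten when conditional covariances are known, as they always are for one-hot attributes. In fixed dimension and up to logarithms, the minimax regret then passes through the rates $\sqrt{LKT}$, $L^{3/4}K^{1/4}\sqrt T$ and $(LK)^{1/3}T^{2/3}$ as $L$ grows from $1$ to $T/K$.

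## 1 Introduction

An advertiser who wants a job offer to reach a balanced audience rarely knows the gender or ethnicity of each user, but can pay for data that predict them. Molina et al. (2023) modelled this as a sequential problem. For each of $T$ users, a decision maker buys a signal from one of $K$ sources and then accepts or rejects the user. At the end she pays a convex penalty on the imbalance of the accepted population. With utilities bounded by $\bar u$, prices $p_k$, and an $L$-Lipschitz penalty on $\mathbb R^d$, their main theorem bounds the regret by
$$
O\Big((L+\bar u+\max_k|p_k|)\sqrt{KT\log K}+L\sqrt{dT}\Big).\tag{1}
$$

Their argument that $\sqrt T$ is necessary uses a zero penalty, so it leaves open how much regret is due to fairness. The constant $L$ is the exchange rate between imbalance and utility. It is large when the penalty stands in for a hard constraint, or when selection rates are normalized by the frequency of a small group. The bound (1) is vacuous once $L\ge\bar u\sqrt{T/K}$.

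**Our contribution.** We ask *how the best achievable regret grows with the weight on fairness and the number of sources*, and give two answers.

First, under the assumptions of (1), we find the minimax regret up to a universal constant (Theorems 3.1 and 3.2). Our bound is never worse than (1) by more than a constant factor, and it involves neither $d$, nor $\log K$, nor the prices. The main gain is polynomial: for penalties that are smallest at zero, the cost of learning the sources grows as $\sqrt L$ instead of $L$.

Second, we find the minimax regret, up to a factor polynomial in $d$ and $\log T$, when the conditional covariance of the attributes is known (Theorem 4.1). For one-hot attributes this is no additional assumption. The rate is polynomially smaller than $L\sqrt T$ when $L\gg K$.

The table gives the orders for $\bar u=1\le L\le T/K$, fixed $d\ge16$, and a penalty that is smallest at zero. In every row, (1) is at least $L\sqrt{KT\log K}$.

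| Range of $L$ | Means known (tight up to constants) | Covariances known (tight up to logarithms) |
|---|---|---|
| $L\le K$ | $\sqrt{LKT}$ | $\sqrt{LKT}$ |
| $K\le L\le (KT^2)^{1/5}$ | $L\sqrt T$ | $L^{3/4}K^{1/4}\sqrt T$ |
| $L\ge(KT^2)^{1/5}$ | $\min\{T,L\sqrt T\}$ | $(LK)^{1/3}T^{2/3}$ |

**Related work.** The model, and the pairing of an adversarial bandit with dual descent in it, are due to Molina et al. (2023). We know of no later improvement of (1). Dual methods for observed attributes were developed by Agrawal and Devanur (2015) and Balseiro et al. (2021). Ma et al. (2022) obtain faster rates in that setting under regularity conditions. Bandits with concave objectives were introduced by Agrawal and Devanur (2014).

For knapsacks with nonnegative consumption, Badanidiyuru et al. (2018) obtain a square-root dependence on the dual scale by bounding variances by means. We apply this principle to signed attributes. For signed fairness costs, the regret bound of Chzhen et al. (2023) is linear in the norm of the optimal dual variable. The instance-dependent bounds of Ben Yahmed (2026) allow a constraint violation of order $\sqrt T$, which here would cost $L\sqrt T$.

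Our first algorithm builds on the implicitly normalized forecaster of Audibert and Bubeck (2010), which removes the factor $\log K$ in ordinary bandits. Regret bounds that scale with the total gain appear there and in Auer et al. (2002). We also borrow arm-dependent weights from Bubeck et al. (2017), and the advance use of a known loss from Rakhlin and Sridharan (2013).

Our second algorithm uses optimism with doubling epochs, as in Jaksch et al. (2010). Its acceptance rule combines approachability (Blackwell, 1956) with a wealth potential in the style of Cover (1991). It is related to online thinning (Dwivedi et al., 2019), where discarding a few samples suppresses square-root fluctuations.

## 2 Preliminaries

### 2.1 Model and assumptions

We work in the setting of the main theorem of Molina et al. (2023), which has binary decisions and no public context. The vectors $(u_t,a_t,c_{t1},\dots,c_{tK})$, $t\in[T]$, are i.i.d. The utility satisfies $|u_t|\le\bar u$, and the attribute $a_t$ lies in a compact subset $\mathcal A$ of the Euclidean unit ball of $\mathbb R^d$.

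In round $t$ the decision maker picks a source $k_t$, pays $p_{k_t}$, observes only $c_{tk_t}$, and chooses $x_t\in\{0,1\}$. Her total utility is
$$
\mathcal U=\sum_t u_tx_t-\sum_tp_{k_t}-TR\Big(\frac1T\sum_ta_tx_t\Big),
$$
where $R$ is convex and $L$-Lipschitz on $\Delta=\mathrm{Conv}(\mathcal A\cup\{0\})$.

**Knowns and unknowns.** The law of the users is unknown. The decision maker knows $T,\bar u,L,\mathcal A,R$ and the prices. From $c_{tk}$ she can compute
$$U_{tk}=\mathbb E[u_t\mid c_{tk}],\qquad A_{tk}=\mathbb E[a_t\mid c_{tk}].$$
We drop the index $k$ when $k=k_t$.

**Scales.** Adding a constant to $R$ or to all prices does not affect the regret, so we take $R(0)=0$ and $\min_kp_k=0$. Let $\omega\in[0,L]$ satisfy $R\ge-\omega$, and put
$$
V=\bar u+\omega,\qquad M=\bar u+L,\qquad \Lambda=M/V\ge1.
$$
We assume $V>0$. The choice $\omega=L$ is always valid. For any nonnegative measure of imbalance that vanishes at zero, $\omega=0$.

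**Notation.** The function $\bar R(\delta)=\min_{\delta'\in\Delta}\{R(\delta')+L\|\delta-\delta'\|\}$ is a convex $L$-Lipschitz extension of $R$ to $\mathbb R^d$, and $\bar R\ge-\omega$. We write $R^*(\lambda)=\max_{\gamma\in\Delta}\{\langle\lambda,\gamma\rangle-R(\gamma)\}\ge0$. The simplex on $[K]$ is $\mathcal P_K$. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants.

### 2.2 Benchmark and regret

We keep the original benchmark:
$$
\mathrm{OPT}=\max_{k_1,\dots,k_T}\mathbb E\Big[\max_{x\in\{0,1\}^T}\mathbb E[\mathcal U\mid c_{1k_1},\dots,c_{Tk_T}]\Big],\qquad \mathrm{Reg}=\mathrm{OPT}-\mathbb E[\mathcal U].
$$
The *idle policy* uses a free source and rejects everyone, so its utility is $0$. Let $g(\lambda)\in\mathbb R^K$ have coordinates $g_k(\lambda)=\mathbb E(U_{tk}-\langle\lambda,A_{tk}\rangle)_+$.

**Lemma 2.1.** *We have $0\le\mathrm{OPT}\le VT$. An optimal source sequence uses no source of price above $M$. Its frequency vector $\pi^*$ satisfies $\langle\pi^*,p\rangle\le V$, and for every $\lambda$,*
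$$\mathrm{OPT}\le T\big(\langle\pi^*,g(\lambda)-p\rangle+R^*(\lambda)\big).$$

The last inequality is the weak duality used by Molina et al. The proof is in Appendix A.

## 3 Algorithm and Regret Bounds

### 3.1 Overview of the algorithm

**Bandit part.** Given a dual parameter $\lambda_t$, user $t$ yields the virtual gain
$$\varphi_t=(U_t-\langle\lambda_t,A_t\rangle)_+\in[0,M].$$
A single gain may be as large as $M$, but we will see that the gains average only $O(V)$. We therefore use a bandit algorithm whose regret scales with the total gain. Prices need separate treatment, because a source costing far more than $V$ may be worth using occasionally. We charge them in advance and let them set the weight of each source.

**Gradient descent part.** The dual parameter follows projected gradient descent on the ball of radius $L$.

### 3.2 Algorithm and implementation

Set
$$
\varepsilon=\sqrt{\frac{MK}{VT}},\qquad b_k=MT(V+p_k),\qquad \alpha_k=\frac{2M^2}{b_k},\qquad\bar\alpha=\sum_k\alpha_k\le2\varepsilon^2 .
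$$

> **Algorithm 1.** If $14\varepsilon VT+3L\sqrt T\ge VT$, play the idle policy. Otherwise set $\lambda_1=0$ and $S_0=-\varepsilon Tp$, and for $t=1,\dots,T$:
>
> 1. Let $S_t^-=S_{t-1}-p$ and $\pi_{tk}=b_k/(\nu_t-S^-_{tk})^2$, where $\nu_t>\max_kS^-_{tk}$ makes $\pi_t$ sum to one.
> 2. Draw $k_t$ from $q_t=(1-\bar\alpha)\pi_t+\alpha$ and observe $c_{tk_t}$.
> 3. Set $x_t=\mathbf 1\{U_t>\langle\lambda_t,A_t\rangle\}$ and $S_t=S_t^-+(\varphi_t/q_{tk_t})e_{k_t}$.
> 4. Take $\gamma_t\in\arg\max_{\gamma\in\Delta}\{\langle\lambda_t,\gamma\rangle-R(\gamma)\}$. Let $\lambda_{t+1}$ be the projection of $\lambda_t-\frac{L}{2\sqrt T}(\gamma_t-A_tx_t)$ on the ball of radius $L$.

Each round requires one scalar root search and one convex program in dimension $d$.

### 3.3 Regret bound

**Theorem 3.1.** *For every dimension and all prices, Algorithm 1 satisfies*
$$
\mathrm{Reg}\le\min\Big\{(\bar u+\omega)T,\ \ 14\sqrt{(\bar u+\omega)(\bar u+L)KT}+3L\sqrt T\Big\}.
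$$

This is optimal in $T,K,\bar u,L$ and $\omega$ simultaneously.

**Theorem 3.2.** *Let $K\ge2$, $T\ge1$, $d\ge16$, $\bar u\ge0$ and $0\le\omega\le L$. For every algorithm there is an instance with these parameters and zero prices on which*
$$
\mathrm{Reg}\ge c\min\Big\{(\bar u+\omega)T,\ \ \sqrt{(\bar u+\omega)(\bar u+L)KT}+L\sqrt T\Big\}.
$$

For example, take $\bar u=1$, $\omega=0$ and $L=K=T^{1/3}$. Then (1) exceeds $T$, while the minimax regret is $\Theta(T^{5/6})$.

### 3.4 Sketch of proof

Theorem 3.1 follows from two lemmas about the non-idle case. The first shows that dual descent limits the total virtual gain, whichever sources are chosen.

**Lemma 3.3.** *On every sample path,*
$$
\sum_t\big(\varphi_t+R^*(\lambda_t)\big)\le\sum_tU_tx_t-TR\Big(\frac1T\sum_tA_tx_t\Big)+2L\sqrt T .
$$
*In particular, $\sum_t\varphi_t\le VT+2L\sqrt T\le\frac53VT$.*

Thus $\sum_t\varphi_t^2$ is of order $MVT$ rather than $M^2T$. The second lemma turns this into a guarantee against every affordable mixture of sources.

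**Lemma 3.4.** *For every $\pi\in\mathcal P_K$ with $\langle\pi,p\rangle\le V$,*
$$
\mathbb E\sum_t(\varphi_t-p_{k_t})\ge\mathbb E\sum_t\langle\pi,g(\lambda_t)-p\rangle-14\sqrt{VMKT}.
$$

The variance of the estimates also involves the gains of sources that were not played. These are bounded by the regret inequality itself, which gives an inequality that we can solve. Lemma 2.1 then lets us take $\pi=\pi^*$. Full proofs are in Appendix A, and Theorem 3.2 is proved in Appendix D.

## 4 Extension: Known Conditional Covariances

The lower bound $L\sqrt T$ arises because conditional means do not tell the decision maker which users are the most uncertain. Suppose now that she can also compute $\Sigma_{tk}=\mathrm{Cov}(a_t\mid c_{tk})$. This is automatic when $\mathcal A$ is affinely independent, since the mean then determines the law. For one-hot attributes, $\Sigma_{tk}=\mathrm{diag}(A_{tk})-A_{tk}A_{tk}^\top$.

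Define $r=T$ if $\Lambda K>T$, and otherwise
$$
r=\begin{cases}\sqrt{\Lambda KT}&\text{if }\Lambda\le K,\\ \Lambda^{3/4}K^{1/4}\sqrt T&\text{if }K\le\Lambda\le(KT^2)^{1/5},\\ (\Lambda K)^{1/3}T^{2/3}&\text{if }\Lambda\ge(KT^2)^{1/5}.\end{cases}
$$

**Theorem 4.1.** *If conditional covariances are known and $T\ge2$, Algorithm 2 of Appendix C satisfies, for all prices,*
$$\mathrm{Reg}\le C\,d^{12}(\log T)^6\,Vr .$$
*Conversely, for all parameters as in Theorem 3.2, every algorithm has $\mathrm{Reg}\ge c\,Vr$ on some instance with one-hot attributes and zero prices.*

*Sketch of proof.* Take $V=1$. Up to $\tilde O(\Lambda)$, the expected utility depends only on the prices paid and on the sum of the triples $(U_t,A_t,\Sigma_t)$ over accepted users. This sum can be steered to any attainable target with error $\tilde O(1/\varepsilon)$, using a fraction $O(\varepsilon)$ of extra users.

The objective is not concave in the covariance, so a mixture of good targets can be bad. The algorithm therefore commits to one target. Committing after $n$ rounds costs $T\sqrt{\Lambda K/n}$ in estimation error. Before committing, it can reject everyone at cost $n$, or follow provisional targets and add noise that costs $\Lambda\sqrt n$.

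The equation $T\sqrt{\Lambda K/n}=\min\{n,\Lambda\sqrt n\}$ has the unique solution $n_0$ below, and for $\Lambda K\le T$,
$$
n_0=\max\big\{(\Lambda K)^{1/3}T^{2/3},\ T\sqrt{K/\Lambda}\big\},\qquad r=T\sqrt{\frac{\Lambda K}{\min\{n_0,T\}}}.\tag2
$$
The lower bound shows that every algorithm faces this trade-off. Appendices B to D give the full proof.

## 5 Conclusion

We have determined the minimax regret in the setting of the main theorem of Molina et al. (2023). For fixed $K$ and $d$, with $\bar u=1$ and $\omega=0$, conditional means permit sublinear worst-case regret exactly when $L=o(\sqrt T)$. With one-hot attributes the threshold moves to $L\approx T$, up to logarithms.

Algorithm 2 solves a nonconvex planning problem, and we do not claim that it is efficient. We have not optimized its dependence on $d$ and $\log T$. The optimal dependence on $d$ in Theorem 4.1, and sharp rates with public contexts, remain open.

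## A Proof of the main Theorem 3.1

### A.1 The benchmark: proof of Lemma 2.1

The idle policy has utility $0$, and always $\mathcal U\le VT-\sum_tp_{k_t}$. Hence $0\le\mathrm{OPT}\le VT$ and $\langle\pi^*,p\rangle\le V$.

Forcing $x_t=0$ lowers the inner maximum in OPT by at most $M$, and makes it independent of the $t$-th signal. Replacing a source of price above $M$ by a free one would therefore strictly increase the value.

Finally, $-R(\delta)\le R^*(\lambda)-\langle\lambda,\delta\rangle$ on $\Delta$. Given the signals, every allocation thus has expected utility at most
$$\sum_t\big[(U_t-\langle\lambda,A_t\rangle)_+-p_{k_t}\big]+TR^*(\lambda).$$
Taking expectations finishes the proof. ∎

### A.2 Dual descent: proof of Lemma 3.3

Let $\ell_t(\lambda)=R^*(\lambda)-\langle\lambda,A_tx_t\rangle$. The vector $\gamma_t-A_tx_t$ is a subgradient of $\ell_t$ at $\lambda_t$, of norm at most $2$. With $\eta=L/(2\sqrt T)$, the projected gradient bound (Zinkevich, 2003) gives
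$$\sum_t\ell_t(\lambda_t)-\sum_t\ell_t(\lambda)\le \frac{L^2}{2\eta}+2\eta T=2L\sqrt T\qquad\text{for all }\|\lambda\|\le L.$$
Choose for $\lambda$ a subgradient of $\bar R$ at $\bar\delta=\frac1T\sum_tA_tx_t$. Then $\sum_t\ell_t(\lambda)=-TR(\bar\delta)$. Adding $\sum_tU_tx_t$ proves the first claim. The second follows from $R^*\ge0$, $R\ge-\omega$ and $3L\sqrt T\le VT$. ∎

### A.3 Source selection: proof of Lemma 3.4

Here $\varepsilon\le1/14$, $MK=\varepsilon^2VT$ and $\sqrt{VMKT}=\varepsilon VT$. Define
$$
\Psi(S)=\max_{\pi\in\mathcal P_K}\Big\{\langle\pi,S\rangle+2\sum_k\sqrt{b_k\pi_k}\Big\}=\min_{\nu>\max_kS_k}\Big\{\nu+\sum_k\frac{b_k}{\nu-S_k}\Big\}.
$$
The two expressions agree because $2\sqrt{b_k\pi_k}\le b_k/(\nu-S_k)+\pi_k(\nu-S_k)$, with equality at $\pi_k=b_k/(\nu-S_k)^2$. In particular, $\pi_t$ and $\nu_t$ are the optimizers at $S_t^-$.

**Initial value.** By Cauchy–Schwarz,
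$$2\sum_k\sqrt{b_k\pi_k}\le2\varepsilon T\sqrt{V(V+\langle\pi,p\rangle)}\le\varepsilon T(2V+\langle\pi,p\rangle).$$
Hence $\Psi(S_0)\le2\varepsilon VT$.

**One round.** The maximum formula gives $\Psi(S_t^-)\le\Psi(S_{t-1})-\langle\pi_t,p\rangle$.

Write $k=k_t$, $y=\varphi_t/q_{tk}$ and $s=\nu_t-S_{tk}^-=\sqrt{b_k/\pi_{tk}}$. Since
$$q_{tk}\ge\pi_{tk}/2+\alpha_k\ge\sqrt{2\pi_{tk}\alpha_k}=2M/s,$$
we have $y\le s/2$. Inserting $\nu_t$ in the minimum formula,
$$
\Psi(S_t)-\Psi(S_t^-)\le\frac{b_k}{s-y}-\frac{b_k}s\le\pi_{tk}y+\frac{2\pi_{tk}y^2}{s}.
$$
Given the past, the first term has mean $\langle\pi_t,g(\lambda_t)\rangle$. Since $\varphi_t^2\le M\varphi_t$ and $q_{tk}\ge\pi_{tk}/2$, the second has mean at most
$$
4M\sum_kg_k(\lambda_t)\sqrt{\frac{\pi_{tk}}{b_k}}\le2\varepsilon\langle\pi_t,g(\lambda_t)\rangle+\frac{2\varepsilon}K\sum_k\frac{V}{V+p_k}\,g_k(\lambda_t).
$$
The last step uses $4M\sqrt{\pi_{tk}/b_k}\le2\varepsilon\pi_{tk}+2M^2/(\varepsilon b_k)$.

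**Solving the inequality.** Let
$$G_k=\mathbb E\sum_tg_k(\lambda_t),\qquad G=\mathbb E\sum_t\langle\pi_t,g(\lambda_t)\rangle,\qquad P=\mathbb E\sum_t\langle\pi_t,p\rangle,$$
and $X=\max_k\{G_k-(1+\varepsilon)Tp_k\}$. Then $X=\max_k\mathbb ES_{Tk}\le\mathbb E\Psi(S_T)$, and
$$\frac{VG_k}{V+p_k}\le\frac{VX+p_k(1+\varepsilon)VT}{V+p_k}\le\max\{X,2VT\}.$$
Summing the one-round bounds gives
$$
X\le2\varepsilon VT+(1+2\varepsilon)G-P+2\varepsilon\max\{X,2VT\}.\tag3
$$
By Lemma 3.3, $(1-\bar\alpha)G\le\mathbb E\sum_t\varphi_t\le\frac53VT$, so $G\le2VT$. As $P\ge0$ and $\varepsilon\le1/14$, (3) forces $X\le3VT$. Substituting back yields $X\le G-P+12\varepsilon VT$.

If $\langle\pi,p\rangle\le V$, it follows that
$$\sum_k\pi_k(G_k-Tp_k)\le X+\varepsilon VT\le G-P+13\varepsilon VT.$$
On the other hand, $T\langle\alpha,p\rangle\le2MK$, so
$$\mathbb E\sum_t(\varphi_t-p_{k_t})\ge(1-\bar\alpha)G-P-2MK\ge G-P-6\varepsilon^2VT.$$
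Since $6\varepsilon\le1$, the lemma follows. ∎

### A.4 Putting the pieces together

In the idle case, Lemma 2.1 gives $\mathrm{Reg}\le VT$. Otherwise, note that the vectors $x_t(a_t-A_t)$ are martingale differences with second moment at most $1$. Hence $\mathbb E\|\sum_tx_t(a_t-A_t)\|\le\sqrt T$. By the Lipschitz property and Lemmas 3.3 and 3.4,
$$
\begin{aligned}
\mathbb E[\mathcal U]&\ge\mathbb E\sum_t\big(\varphi_t-p_{k_t}+R^*(\lambda_t)\big)-3L\sqrt T\\
&\ge\mathbb E\sum_t\big(\langle\pi^*,g(\lambda_t)-p\rangle+R^*(\lambda_t)\big)-14\sqrt{VMKT}-3L\sqrt T .
\end{aligned}
$$
By Lemma 2.1, each summand in the last line is at least $\mathrm{OPT}/T$. ∎

## B Technical Lemmas

In Appendices B and C we rescale so that $V=1$. Then $\bar u,\omega\le1$ and $L\le M=\Lambda$. Let $\beta=C_0d^2\log T$, where $C_0$ is a large universal constant. In this appendix, $\beta^7\Lambda K\le T$ and $\varepsilon$ is any number in $(0,\beta^{-2}]$.

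The triple $W_{tk}=(U_{tk},A_{tk},\Sigma_{tk})$ lies in a Euclidean space of dimension $D\le3d^2$, with the Frobenius norm on symmetric matrices. It satisfies $\|W_{tk}\|\le2$. Let $\mathbb B$ be the unit ball of this space. Let $\mathcal N$ be a $T^{-2}$-net of its unit sphere, with $|\mathcal N|\le(3T^2)^D$. Put
$$\mathcal W=\{(u,a,\Sigma):|u|\le2,\ \|a\|\le2,\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma\le2\}.$$
This convex set contains $0$ and $2W_{tk}$.

The function $\Phi(a)=T\bar R(a/T)$ is convex and $\Lambda$-Lipschitz, with $\Phi(0)=0$ and $\Phi\ge-T$. With $Z$ a standard Gaussian vector in $\mathbb R^d$, define
$$J(u,a,\Sigma)=u-\mathbb E\,\Phi(a+\Sigma^{1/2}Z).$$

### B.1 A Gaussian form of the objective

Bounds of the following type are classical (Zaitsev, 1987). We give a direct proof by interpolation.

**Lemma B.1.** *Let $S=\sum_i\xi_i$ be a sum of independent centered vectors of norm at most $2$, with covariance $\Sigma$ and $\mathrm{tr}\,\Sigma\le T$. For every $1$-Lipschitz $f$,*
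$$|\mathbb Ef(S)-\mathbb Ef(\Sigma^{1/2}Z)|\le2\sqrt d+3d\log(1+T)\le\beta.$$

*Proof.* Let $Q_s=I+s\Sigma$, $f_s(y)=\mathbb Ef(y+Q_s^{1/2}Z)$ and $\phi(s)=\mathbb Ef_s(\sqrt{1-s}\,S)$. Differentiating the Gaussian density gives
$$\nabla^2f_s(y)[v,v]=\mathbb E\big[f(y+Q_s^{1/2}Z)\big(\langle Q_s^{-1/2}v,Z\rangle^2-v^\top Q_s^{-1}v\big)\big].$$
This is Lipschitz in $y$ with constant $2v^\top Q_s^{-1}v$.

Let $S_i=S-\xi_i$ and $\Sigma_i=\mathrm{Cov}(\xi_i)$. The heat equation and the identity $\mathbb E\langle\xi_i,\nabla f_s(\sqrt{1-s}\,S_i)\rangle=0$ give
$$
2\phi'(s)=\sum_i\Big(\mathbb E\,\mathrm{tr}\big(\Sigma_i\nabla^2f_s(\sqrt{1-s}\,S)\big)-\int_0^1\mathbb E\,\nabla^2f_s\big(\sqrt{1-s}\,(S_i+\theta\xi_i)\big)[\xi_i,\xi_i]\,d\theta\Big).
$$
If both Hessians in the $i$-th summand are evaluated at $\sqrt{1-s}\,S_i$, the two terms cancel by independence. These two replacements cost at most $4\,\mathrm{tr}(\Sigma_iQ_s^{-1})$ and $2\,\mathrm{tr}(\Sigma_iQ_s^{-1})$. Thus $|\phi'(s)|\le3\,\mathrm{tr}(\Sigma Q_s^{-1})$, whose integral over $[0,1]$ is $3\log\det(I+\Sigma)$. Finally, $\phi(0)$ and $\phi(1)$ are within $\sqrt d$ of the two expectations being compared. ∎

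Users are independent, and user $t$ affects a run only through $c_{tk_t}$. Given the algorithm's random seed and all observed signals, the pairs $(u_t,a_t)$ are therefore independent, each with its conditional law given $c_{tk_t}$. Apply Lemma B.1 to $\xi_t=x_t(a_t-A_t)$. For any algorithm, and also for the benchmark, we obtain
$$
\Big|\,\mathbb E[\mathcal U\mid\text{seed and signals}]-J\Big(\sum_tx_tW_t\Big)+\sum_tp_{k_t}\Big|\le\Lambda\beta.\tag4
$$

The next lemma substitutes for concavity of $J$.

**Lemma B.2.** *Let $w,w',w_0,w_1,\ldots\in T\mathcal W$.*

*(a) $|J(w)-J(w')|\le3\Lambda\sqrt d\,(1+\|w-w'\|)$.*

*(b) If $\theta_j\ge0$ and $\sum_{j\ge0}\theta_j\le1$, then*
$$J\Big(\sum_{j\ge0}\theta_jw_j\Big)\ge\sum_{j\ge0}\theta_jJ(w_j)-\Lambda\sqrt{2T}\Big(1-\theta_0+\big(\textstyle\sum_{j\ge1}\theta_j\big)^{1/2}\Big).$$

*(c) If $J(w)\ge0$ and $0\le1-\theta\le1/\beta$, then $J(\theta w)\ge\theta J(w)-3\beta(1-\theta)T-1$.*

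*Proof.* (a) Use the Lipschitz property of $\Phi$ and the standard inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$.

(b) Write $w_j=(u_j,a_j,\Sigma_j)$. A Gaussian vector of covariance $\sum_j\theta_j\Sigma_j$ has the form $\sqrt{\theta_0}\,\Sigma_0^{1/2}Z+Z'$, with $\mathbb E\|Z'\|^2\le2T\sum_{j\ge1}\theta_j$. Replacing it by $\theta_0\Sigma_0^{1/2}Z$ costs at most the stated error. By convexity and $\Phi(0)=0$,
$$\Phi\Big(\sum_j\theta_ja_j+\theta_0\Sigma_0^{1/2}Z\Big)\le\theta_0\Phi(a_0+\Sigma_0^{1/2}Z)+\sum_{j\ge1}\theta_j\Phi(a_j).$$
Jensen's inequality gives $\Phi(a_j)\le\mathbb E\Phi(a_j+\Sigma_j^{1/2}Z)$, which proves (b).

(c) Let $w=(u,a,\Sigma)$ and $f(z)=\Phi(a+\Sigma^{1/2}z)+T$. Then $0\le f(z)\le CT^2(1+\|z\|)$. Also $\mathbb Ef(Z)\le3T$, because $J(w)\ge0$.

The density of $Z/\sqrt\theta$ relative to $Z$ is $\theta^{d/2}e^{(1-\theta)\|z\|^2/2}$. It is at most $1+(1-\theta)\beta$ on $\{\|z\|^2\le\beta\}$. By the Gaussian tail bound, the complement of this set contributes at most $1$ to $\mathbb Ef(Z/\sqrt\theta)$. Hence
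$$\mathbb Ef(Z/\sqrt\theta)\le\mathbb Ef(Z)+3\beta(1-\theta)T+1.$$
Conclude with $\Phi(\theta a+\sqrt\theta\,\Sigma^{1/2}Z)\le\theta\big(f(Z/\sqrt\theta)-T\big)$, which follows from convexity. ∎

### B.2 Attainable sets

Fix a source and let $W_1,W_2,\dots$ be its i.i.d. triples. Its *attainable set* $\mathcal C$ consists of the means $\mathbb E[\chi(W)W]$ over all acceptance rules $\chi$ with values in $[0,1]$. This set is compact and convex, contains $0$, and has support function $h(\lambda)=\mathbb E\langle\lambda,W\rangle_+$.

After $q$ samples, its empirical version is $\hat{\mathcal C}=\{\frac1q\sum_{i\le q}\chi_iW_i:\chi_i\in[0,1]\}$, with support function $\frac1q\sum_{i\le q}\langle\lambda,W_i\rangle_+$.

**Lemma B.3.** *With probability at least $1-T^{-6}$, for all $q\le T$ and all unit vectors $\lambda$,*
$$\Big|\sum_{i\le q}\langle\lambda,W_i\rangle_+-qh(\lambda)\Big|\le\varepsilon qh(\lambda)+\beta/\varepsilon .$$
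*On this event, $\hat{\mathcal C}\subset(1+\varepsilon)\mathcal C+\frac\beta{\varepsilon q}\mathbb B$. Moreover, the set $\mathcal O=\mathcal W\cap\big((1+3\varepsilon)\hat{\mathcal C}+\frac{2\beta}{\varepsilon q}\mathbb B\big)$ satisfies*
$$(1+\varepsilon)\mathcal C\subset\mathcal O\subset(1+5\varepsilon)\mathcal C+\tfrac{4\beta}{\varepsilon q}\mathbb B.\tag5$$

*Proof.* The summands lie in $[0,2]$ and have variance at most $2h(\lambda)$. By Bernstein's inequality, with probability at least $1-2e^{-y}$ the deviation is at most
$$\sqrt{4qh(\lambda)y}+\tfrac43y\le\varepsilon qh(\lambda)+3y/\varepsilon.$$
Take $y=\beta/4$ and a union bound over $q$ and $\lambda\in\mathcal N$. Both sides are $O(T)$-Lipschitz in $\lambda$, so the claim extends to the sphere. The inclusions follow by comparing support functions, using $\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon\le2$ and $(1+3\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. ∎

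### B.3 Reaching a target without square-root fluctuations

**Lemma B.4.** *Let $N\le T$ and $\rho\ge\beta/\varepsilon$. There is an online acceptance rule $\mathrm{Deliver}(y,N,\rho)$ that does not know the law of the source and uses at most $(1+100\varepsilon)N$ fresh users. If $y\in N\mathcal C+\rho\mathbb B$, then with probability at least $1-T^{-5}$ it achieves*
$$\Big\|\sum_tx_tW_t-y\Big\|\le\beta\rho .$$

*Proof.* The rule works in stages, each aiming at half of the remaining target. It stops if $N\le\rho$. It also stops if $\|y\|>2N+\rho$, which cannot happen when $y\in N\mathcal C+\rho\mathbb B$.

**One stage.** Let $q=\lceil N/2\rceil$. Since $\varepsilon N\ge1$, we have $q\le(1+2\varepsilon)N/2$. Give each $\lambda\in\mathcal N$ an initial weight of $1$. For $t=1,\dots,q$, let $\lambda_t$ be the unit vector along the weighted sum of the points of $\mathcal N$, or any unit vector if that sum vanishes. Set
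$$x_t=\mathbf 1\{\langle\lambda_t,W_t\rangle>0\},\qquad v_t=x_tW_t-\frac{y-\rho\lambda_t}{2q},$$
and multiply the weight of each $\lambda$ by $1-\varepsilon\langle\lambda,v_t\rangle$. Since $\|v_t\|\le6$, the weights stay positive. The next stage starts from
$$y'=y-\sum_{t\le q}x_tW_t,\qquad N'=(1+48\varepsilon)N/2,\qquad\rho'=(1+12\varepsilon)\rho+4\beta/\varepsilon.$$

We claim that $y\in N\mathcal C+\rho\mathbb B$ implies $y'\in N'\mathcal C+\rho'\mathbb B$ with probability at least $1-2T^{-6}$.

Given the past, $\langle\lambda_t,v_t\rangle$ has mean $h(\lambda_t)-(\langle\lambda_t,y\rangle-\rho)/(2q)\ge0$. The total weight is therefore a nonnegative supermartingale. With probability at least $1-T^{-6}$, all final weights are at most $|\mathcal N|T^6\le e^\beta$. Assume this event, and that of Lemma B.3 for the users of this stage.

Fix $\lambda\in\mathcal N$, and let $z_t=\langle\lambda,v_t\rangle$ and $Q=-\sum_tz_t$. From $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, and $z_t^2\le6|z_t|$, we get
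$$Q\le\beta/\varepsilon+6\varepsilon\sum_t|z_t|=\beta/\varepsilon+6\varepsilon\Big(Q+2\sum_t(z_t)_+\Big).$$
Hence $Q\le2\beta/\varepsilon+24\varepsilon\sum_t(z_t)_+$. Since $(1+\varepsilon)q\le N$, Lemma B.3 gives
$$\sum_t(z_t)_+\le Nh(\lambda)+\beta/\varepsilon+\tfrac12(-\langle\lambda,y\rangle)_++\rho/2.$$

Now $y'=y/2-\sum_tv_t+\frac\rho{2q}\sum_t\lambda_t$. Using $24\varepsilon\le1$, and then $\langle\lambda,y\rangle_+\le Nh(\lambda)+\rho$,
$$
\begin{aligned}
\langle\lambda,y'\rangle&\le\tfrac12\langle\lambda,y\rangle+Q+\rho/2\\
&\le\tfrac12\langle\lambda,y\rangle_++24\varepsilon Nh(\lambda)+(\tfrac12+12\varepsilon)\rho+3\beta/\varepsilon\\
&\le N'h(\lambda)+\rho'-\beta/\varepsilon .
\end{aligned}
$$
The slack $\beta/\varepsilon$ covers the passage from $\mathcal N$ to all unit vectors. This proves the claim.

**All stages.** Since $N'\le2N/3$, there are at most $4\log T$ stages. Summing a geometric series, they use at most $\frac{1+2\varepsilon}{1-48\varepsilon}N\le(1+100\varepsilon)N$ users. The final radius is $O(\rho\log T)$, where $\rho$ is the initial one.

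With probability at least $1-T^{-5}$, the claim holds at every stage. The rule then stops because the current $N$ is at most the current radius. The remaining target has norm at most three times that radius, hence at most $\beta\rho$. ∎

## C Known Covariances: proof of the upper bound in Theorem 4.1

If $\beta^7\Lambda K>T$, Algorithm 2 plays the idle policy, whose regret is at most $T\le\beta^{7/2}r$. Otherwise, with $n_0$ from (2), set
$$n=\min\{n_0,T/\beta^3\},\qquad\varepsilon=\sqrt{\Lambda K/n}.$$
Since $\beta^4\Lambda K\le n\le n_0$, we have
$$\varepsilon\le\beta^{-2},\qquad\min\{n,\Lambda\sqrt n\}\le\varepsilon T\le\beta^{3/2}r,\qquad\Lambda K/\varepsilon=\varepsilon n\le\varepsilon T/\beta^3.\tag6$$
It therefore suffices to prove $\mathrm{Reg}=O(\beta^4\varepsilon T)$. By Lemma 2.1, we may discard the sources of price above $\Lambda$.

Let $\mathcal C_k$ be the attainable set of source $k$, and $n_k$ the number of samples seen from it so far. Let $\mathcal O_k$ be the set of Lemma B.3 built from these samples.

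A *plan* consists of $\pi\in\mathcal P_K$ with $\langle\pi,p\rangle\le1$, together with points $m_k\in\mathcal W$. Its *value* is $J(T\sum_k\pi_km_k)-T\langle\pi,p\rangle$. An *optimistic plan* maximizes the value subject to $m_k\in\mathcal O_k$. By Carathéodory's theorem applied to the points $(m_k,p_k)$, we may choose one that uses at most $D+2\le\beta$ sources.

To *run a plan for duration $\tau$*, query each source $k$ for $\lfloor(1+120\varepsilon)\tau\pi_k\rfloor$ rounds. A *passive* run rejects all these users. An *active run with radius $\rho$* uses them to execute $\mathrm{Deliver}(\tau\pi_km_k,(1+5\varepsilon)\tau\pi_k,\rho)$, and rejects any that are left over. There are enough users, since $(1+100\varepsilon)(1+5\varepsilon)\le1+120\varepsilon$.

> **Algorithm 2.**
>
> 1. Query each source once and reject the user.
> 2. Compute an optimistic plan and $\tau=\min_{k:\pi_k>0}n_k/\pi_k$. If $\tau\ge n/K$, go to step 3. Otherwise run the plan for duration $\tau$ and repeat step 2. This run is passive if $\Lambda>\sqrt n$, and active with radius $4\beta/\varepsilon$ if $\Lambda\le\sqrt n$.
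> 3. Let $\tau_1,\tau_2,\dots$ be the durations run in step 2. Run the current plan actively, with radius $4\beta\varepsilon T/\Lambda$, for duration $\tau_0=(1-121\varepsilon)T-\sum_{j\ge1}\tau_j$. Then stay idle.

Let $(\pi^j,m^j)$ be the plan run for duration $\tau_j$. Put $\theta_j=\tau_j/T$ and $w_j=T\sum_k\pi^j_km^j_k$.

**Time and prices.** Each run in step 2 at least doubles the count $n_k$ that attains the minimum, and that count was below $T$. There are thus at most $K\beta$ such runs, so
$$\sum_{j\ge1}\tau_j\le\beta n,\qquad1-\theta_0\le121\varepsilon+\beta n/T\le1/\beta.\tag7$$
The number of rounds used is at most $K+(1+120\varepsilon)(1-121\varepsilon)T\le T$. The total price is at most $\sum_{j\ge0}\tau_j\langle\pi^j,p\rangle+121\varepsilon T$.

**Upper bound on the benchmark.** Let $J^*\in[0,3T]$ be the best value of a plan with $m_k\in(1+\varepsilon)\mathcal C_k$. Apply Lemma B.3 to the benchmark's own samples. With probability at least $1-KT^{-6}$, every allocation satisfies
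$$\sum_tx_tW_t\in T\sum_k\pi^*_k(1+\varepsilon)\mathcal C_k+\frac{K\beta}\varepsilon\mathbb B.$$
Since $\langle\pi^*,p\rangle\le1$, Lemma B.2(a), (4) and (6) give
$$\mathrm{OPT}\le J^*+O(\beta^2\varepsilon T).\tag8$$

**The good event.** Suppose that (5) holds for every source and every sample size. Then every optimistic plan has value at least $J^*$. Moreover, every call to Deliver meets the hypothesis of Lemma B.4. Indeed, $\tau_j\pi_k^j/n_k\le1$ in step 2, and $\tau_0\pi^0_k/n_k\le TK/n=\varepsilon^2T/\Lambda$ in step 3.

There are at most $K\beta^2$ calls in step 2 and $\beta$ calls in step 3. Each uses fresh users, so Lemma B.4 applies conditionally on the past. Outside an event of probability $O(T^{-4})$, (5) holds and all calls succeed. This exceptional event costs $O(1)$, as all utilities and values of $J$ are $O(T^2)$.

On the good event, the delivery errors add up to at most
$$4K\beta^4/\varepsilon+4\beta^3\varepsilon T/\Lambda\le8\beta^3\varepsilon T/\Lambda.$$
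By Lemma B.2(a), replacing $\sum_tx_tW_t$ by the sum of the targets changes $J$ by $O(\beta^4\varepsilon T)$.

**Case $\Lambda\le\sqrt n$.** The targets sum to $\sum_j\theta_jw_j$. By Lemma B.2(b) and (7),
$$
J\Big(\sum_j\theta_jw_j\Big)-\sum_j\tau_j\langle\pi^j,p\rangle\ge(1-121\varepsilon)J^*-\Lambda\sqrt{2T}\Big(121\varepsilon+\frac{\beta n}T+\sqrt{\frac{\beta n}T}\Big).
$$
Here $\Lambda\le\sqrt T$, and $\Lambda\sqrt n\le\varepsilon T$ by (6). The right side is therefore at least $J^*-O(\beta\varepsilon T)$.

**Case $\Lambda>\sqrt n$.** The targets sum to $\theta_0w_0$, and $J(w_0)\ge J^*\ge0$. Now (6) gives $n\le\varepsilon T$, so $1-\theta_0=O(\beta\varepsilon)$. By Lemma B.2(c),
$$
J(\theta_0w_0)-\sum_j\tau_j\langle\pi^j,p\rangle\ge\theta_0J^*-\beta n-3\beta(1-\theta_0)T-1\ge J^*-O(\beta^2\varepsilon T).
$$

In both cases, (4) yields $\mathbb E[\mathcal U]\ge J^*-O(\beta^4\varepsilon T)$. Together with (8) and (6), this gives $\mathrm{Reg}=O(\beta^6r)$. ∎

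## D Lower Bounds: proof of Theorem 3.2 and of the converse in Theorem 4.1

We first build instances with $|u_t|\le1$, zero prices and a penalty weight $\ell$. Section D.4 rescales them. Within each family, everything disclosed to the algorithm in advance is identical, including the maps from signals to conditional means.

Let $\xi_1,\xi_2,\dots$ be independent, equal to $\pm1$ with probability $\sigma^2/2$ each, and $0$ otherwise. Put $Y_j=\xi_1+\dots+\xi_j$ and $\mu(j)=\mathbb E|Y_j|$. Then
$$\mu(j)\le\sigma\sqrt j,\qquad\text{and}\qquad\mu(j)\ge\tfrac12\sigma\sqrt j\quad\text{if }\sigma^2j\ge1.\tag9$$
The lower bound follows from $\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}/(\mathbb EY_j^4)^{1/2}$ and $\mathbb EY_j^4\le4\sigma^4j^2$. Moreover,
$$\mu(j+1)-\mu(j)=\sigma^2\Pr(Y_j=0)=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi(1-\sigma^2+\sigma^2\cos\theta)^j\,d\theta.$$
So $\mu$ is nondecreasing, and it is concave when $\sigma^2\le1/2$.

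### D.1 No penalty

Let $R=0$, let $a_t$ be constant, and let $u_t$ be a uniform sign. Source $k$ reveals $u_t$ with probability $\rho_k$, and otherwise reveals nothing. Then $\mathrm{OPT}=T\max_k\rho_k/2$, and a round with source $k$ earns at most $\rho_k/2$ in expectation. The only information about $\rho_k$ is whether $u_t$ was revealed.

The minimax regret of Bernoulli bandits with $K\ge2$ arms is at least $c\min\{T,\sqrt{KT}\}$ (Auer et al., 2002). Hence some instance has
$$\mathrm{Reg}\ge c\min\{T,\sqrt{KT}\}.\tag{10}$$

### D.2 Unknown conditional variances

Let $R(\delta)=\ell|\delta|$ in dimension one, and let $u_t=u_0=\min\{1,\ell/(4\sqrt T)\}$. Every source returns the same uniform label in $\{1,2\}$. In instance $i\in\{1,2\}$, users with label $i$ have $a_t=0$, and for the others $a_t$ is a uniform sign.

All conditional means of $a_t$ vanish, so the algorithm behaves identically in the two instances. Suppose it accepts $n_1$ and $n_2$ users of the two labels. By (9) with $\sigma=1$, its utility averaged over the two instances is at most
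$$\mathbb E\big[u_0(n_1+n_2)-\tfrac\ell4(\sqrt{n_1}+\sqrt{n_2})\big]\le0.$$
The benchmark earns at least $u_0T/2$ by accepting label $i$. Thus one instance has
$$\mathrm{Reg}\ge\min\{T/2,\ \ell\sqrt T/8\}.\tag{11}$$

### D.3 Known conditional laws

**Lemma D.1.** *There is a universal $c_0>0$ such that the following holds for $K\ge2$ and $1\le\ell\le c_0T/K$. There is a family of instances with $R=\ell\|\cdot\|_1$ on $\mathbb R^3$, in which $(u_t,a_t)$ takes $16$ values, $\|a_t\|_1\le1$, and the conditional law of $(u_t,a_t)$ given a signal does not depend on the instance. On some instance of the family, any given algorithm has regret at least $c\,r(\ell)$, where $r(\ell)$ is $r$ evaluated at $\Lambda=\ell$.*

*Proof.* The best source will differ from the others only on rare users. Each source will also force hidden noise in one of two directions, and using both directions will be costly.

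**Construction.** Split the sources into groups $1$ and $2$, each of size at least $K/3$. Let $\sigma=\frac1{16}\min\{1,\sqrt T/\ell\}$, and let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Every source reveals the user's class, and reveals more as shown below. All signs are uniform. The signs, the variable $\xi$ and the disclosure events are independent.

| Class | Probability | $u$ | $a$ | Also revealed by source $k$ |
|---|---|---|---|---|
| $0$ | $1/4$ | $1$ | $-e_0/(2\ell)$ | nothing |
| rare | $1/(16\ell)$ | $0$ | $\pm e_0$ | $a$, with probability $\rho_k$ |
| $j\in\{1,2\}$ | $1/4$ each | $\pm1$ | $\xi e_j$ | $u$, if $k$ is in group $j$ |
| null | the rest | $0$ | $0$ | nothing |

Fix an integer $m$ with $2^{13}\ell K\le m\le T$, and let $\varepsilon=\frac14\sqrt{\ell K/m}$. In instance $i\in[K]$, $\rho_i=\frac12+\varepsilon$ and all other $\rho_k$ equal $\frac12$. Let $\mathbb P_i$ be the law of the run in instance $i$, and $\mathbb P_0$ its law when all $\rho_k=\frac12$.

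A round is a *hit for group $j$* if a source of group $j$ is used and the user has class $j$ and $u=1$. Whatever sources are chosen, the total number $N$ of hits is $\mathrm{Bin}(T,1/8)$. Let $B_i$ count the hits for the group that does not contain $i$, and let $T_i$ count the uses of source $i$. Then $\mathbb E_iB_i\le\mathbb E_i[T-T_i]/8$.

**A regret decomposition.** Let $S=\sum_ta_tx_t$ and $f(j)=j-\ell\mu(j)$. The function $f$ is convex and $f(0)=0$.

For the algorithm, use $-\ell|S_0|\le\ell S_0$. Class $0$ and the rare class then contribute at most $T/8+\frac1{32}\mathbb E_i\sum_t\rho_{k_t}$. In classes $1$ and $2$, accepting a user who is not a hit has nonpositive conditional utility and cannot lower the expected penalty. By convexity of $f$, these two classes contribute at most $\mathbb E_i[f(B_i)_++f(N-B_i)_+]$.

The benchmark may always use source $i$. It may accept class $0$, the rare users revealed to have $a=e_0$, and either all hits or none. Then $\ell S_0$ has mean at most $-3T/32$ and variance at most $3\ell T/32$. A variable $Y$ with negative mean satisfies $Y_+\le(Y-\mathbb EY)^2/(4|\mathbb EY|)$, so $\mathbb E(\ell S_0)_+\le\ell/4$. Since $-|y|=y-2y_+$,
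$$\mathrm{OPT}\ge T/8+T\rho_i/32-\ell/2+\mathbb Ef(N)_+.$$
Subtracting the two bounds gives
$$
\mathrm{Reg}_i\ge\mathbb E_i\big[\tfrac\varepsilon4B_i+\psi_N(B_i)\big]-\tfrac\ell2,\qquad\psi_N(b)=f(N)_+-f(b)_+-f(N-b)_+.\tag{12}
$$
The function $\psi_N$ is concave, symmetric about $N/2$, and zero at both ends. Hence it is nonnegative, and $\psi_N(B)\ge\psi_N(b)$ whenever $b\le B\le N-b$.

**The wrong group is used early.** One use of source $i$ contributes
$$\frac1{16\ell}\,\mathrm{kl}\big(\tfrac12,\tfrac12+\varepsilon\big)\le\frac{\varepsilon^2}{4\ell}$$
to the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_i$. Other sources contribute nothing. By the inequalities of Pinsker and Jensen, the total variation distance on the first $m$ rounds, averaged over $i$, is at most $\sqrt{\varepsilon^2m/(8\ell K)}<0.1$.

By Chebyshev's inequality, with probability at least $0.95$ the first $m$ rounds contain at least $m/16$ hits. One group then has at least $m/32$ hits, and at least a third of the indices $i$ lie outside it. Likewise, $N\ge T/16$ with probability at least $0.95$. Therefore the events $E_i=\{B_i\ge m/32,\ N\ge T/16\}$ satisfy
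$$\frac1K\sum_i\mathbb P_i(E_i)\ge\frac{0.95}3-0.1-0.05\ge0.1.\tag{13}$$

Taking $m=T$ in (12) and (13) gives
$$\max_i\mathrm{Reg}_i\ge c\sqrt{\ell KT}-\ell/2.\tag{14}$$

**Changing group is costly.** Now let $m\le T/32$ and $b=\lceil m/32\rceil\le T/992$. Work on $E_i$, where $B_i\ge b$ and $N-b\ge T/32$. If $B_i>N-b$, then $\varepsilon B_i/4\ge\varepsilon T/128$. Otherwise $\psi_N(B_i)\ge\psi_N(b)$, which we now bound.

Let $s=6\ell\sigma/\sqrt T\le3/8$. By (9), $\ell\mu(j)\le sj$ for $j\ge T/32$, so $f(N)$ and $f(N-b)$ are nonnegative. Concavity of $\mu$ gives $\ell(\mu(N)-\mu(N-b))\le b\,\ell\mu(N)/N\le sb$. Hence
$$\psi_N(b)\ge\min\{b,\ell\mu(b)\}-sb.$$
We have $\sigma^2b\ge m/(2^{13}\ell)\ge1$, so (9) gives $\ell\mu(b)\ge\ell\sigma\sqrt b/2$. Also $sb\le\min\{b/2,\ \ell\sigma\sqrt b/4\}$. Thus
$$\psi_N(b)\ge\tfrac12\min\{b,\ \ell\sigma\sqrt b/2\}\ge c\min\{m,\ell\sqrt m\},$$
where the last step uses $16\,\ell\sigma\sqrt b=\min\{\ell\sqrt b,\sqrt{Tb}\}$. With (12) and (13),
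$$\max_i\mathrm{Reg}_i\ge c\min\big\{T\sqrt{\ell K/m},\ m,\ \ell\sqrt m\big\}-\ell/2.\tag{15}$$

**Choice of $m$.** Let $n_0$ be as in (2) with $\Lambda=\ell$. If $n_0>T$, then $r(\ell)=\sqrt{\ell KT}$ and we use (14). Otherwise we use (15) with $m=\lfloor n_0/32\rfloor$. This is at least $2^{13}\ell K$ for small $c_0$, because $n_0\ge c_0^{-2/3}\ell K$. By the equation defining $n_0$, the minimum in (15) is at least $c\,r(\ell)$. In both cases $\ell\le\sqrt{c_0}\,r(\ell)$, so the term $\ell/2$ is absorbed when $c_0$ is small. ∎

### D.4 Rescaling to the prescribed parameters

If $L<\bar u$, then $\Lambda\le2$ and $V\le2\bar u$. Both lower bounds then follow from (10), with utilities multiplied by $\bar u$. Assume from now on that $L\ge\bar u$, so that $M\le2L$. Let $v=V/16$.

**Converse in Theorem 4.1.** If $K>c_0T$, use Section D.1. Otherwise use Lemma D.1 with $\ell=\min\{\Lambda,c_0T/K\}$. In either case, the unscaled regret is at least $c\,r$.

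Let $(u^i,a^i)$, $i\le16$, be the possible values of $(u_t,a_t)$. Replace the attribute by the one-hot encoding of $i$, and consider the penalty $\delta\mapsto vR(\sum_i\delta_ia^i)$.

- If $\bar u\ge\omega$, use this penalty and the utilities $vu_t$. These are admissible because $v\le\bar u$.
- If $\omega>\bar u$, use zero utilities and subtract $v\sum_i\delta_iu^i$ from the penalty. The new penalty is at least $-v\ge-\omega$ on $\Delta$.

In both cases the total utility is exactly $v$ times the original one. The penalty is convex, vanishes at $0$, and has Lipschitz constant at most $4v(\Lambda+1)\le M/2\le L$. The conditional laws still do not depend on the instance. Adding unused coordinates covers every $d\ge16$. This proves $\mathrm{Reg}\ge cVr$.

**Theorem 3.2.** Since $r\ge\min\{T,\sqrt{\Lambda KT}\}$, the previous step gives the lower bound $c\min\{VT,\sqrt{VMKT}\}$.

Next, take Section D.2 with $\ell=\Lambda$. If $\bar u\ge\omega$, multiply the utilities and the penalty by $v$. If $\omega>\bar u$, use zero utilities, attributes $(a_t,1)/\sqrt2$, and the penalty $\sqrt2\,v(\ell|\delta_1|-u_0\delta_2)$. In both cases the parameters are admissible as above, and the total utility is multiplied by $v$. Then (11) gives the lower bound $c\min\{VT,M\sqrt T\}$.

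The larger of these two lower bounds is at least $c\min\{VT,\sqrt{VMKT}+L\sqrt T\}$. ∎
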